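# The Number of Corrections Needed by Perceptron-Like Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perceptron learns by repeatedly correcting its classifier at a randomly chosen misclassified training point. Gat (*Machine Learning*, 53, 2003, pp. 5–21) derives a microchoice generalization bound from this rule, at a cost for every correction. This paper asks how many corrections are needed by any algorithm that sees its data only in this way. For $n$ linearly separable points in $\mathbb R^d$ the worst-case answer is $d\log(2n/d)$ up to a factor $O(\log d)$, with no assumption on the margin. The upper bound extends to threshold networks and to trees with linear splits, with $d$ the number of weights.

No comparable bound follows from the VC dimension alone. Classes of VC dimension $d$ are constructed that need $2^{\Omega(d^{1/4})}\log n$ corrections. Thus, on IID data, ignoring the correctly classified points can increase the number of mistakes by a factor superpolynomial in the VC dimension.

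**Keywords:** microchoice, perceptron, random counterexamples, conservative learning

## 1. Introduction

Building on Langford and Blum (1999), Gat (2003) bounds the generalization error of the perceptron without the usual $\log n$ factor. The argument rests on the way the algorithm reaches its data: each correction is made at a point drawn uniformly from the misclassified training points. Every correction weakens the bound, and the $O(1/\sqrt n)$ rate is proved on the assumption that their number is bounded.

How many corrections are needed when the update rule may be chosen freely? The perceptron's own guarantee depends on the margin (Novikoff, 1962), which can be arbitrarily small. Guarantees in terms of the size of the class or its Littlestone dimension (Littlestone, 1988; Angluin & Dohrn, 2017; Braverman et al., 2026) are infinite for linear classifiers. For classes of VC dimension $d$, Głuch and Urbanke (2021) reach error $\epsilon$ with $d\cdot\mathrm{polylog}(1/\epsilon)$ corrections, and explain why one might hope for $O(d\log(1/\epsilon))$.

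The same question arises in online learning. On $T$ IID points, $O(d\log T)$ expected mistakes are attainable (Haussler, Littlestone, & Warmuth, 1994). A worst-case mistake bound can always be attained by a *conservative* algorithm, one that ignores the points it classifies correctly. Aden-Ali et al. (2023) note that this is not known for bounds that hold in expectation.

This paper gives two answers. For linear classifiers, $O(d\log d\cdot\log(2n/d))$ corrections suffice to fit the training set, which is optimal apart from the factor $\log d$. For general classes there is no bound of the form $\mathrm{poly}(d)\log n$, since some classes need $2^{\Omega(d^{1/4})}\log n$ corrections. In particular, expected mistake bounds cannot in general be made conservative, even at a cost polynomial in $d$.

The upper bound uses the vertical decomposition of a polyhedron, whose pieces are defined by only $2d$ constraints (Ezra et al., 2020). It also uses the compression argument (Floyd & Warmuth, 1995) and the halving algorithm (Littlestone, 1988). Its one-sided approximations are related to the containers of Braverman et al. (2021). The lower bound borrows the idea of secret sharing (Shamir, 1979) and the four-cycle criterion for quasirandomness (Chung, Graham, & Wilson, 1989).

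Sections 2 and 3 define the model and the notation. Section 4 gives the algorithm for linear classifiers, and Section 5 constructs the hard class. The two theorems are stated and proved in Section 6.

## 2. Definition of a correction algorithm

A correction algorithm submits a working hypothesis, is shown one of its training errors at random, and then submits another hypothesis. It has no other access to the training set.

Formally, let $\mathcal C$ be a set of classifiers $\mathcal X\to\{0,1\}$. A training set $\mathcal S$ is a finite sequence of points, with repetitions allowed, labeled by some member of $\mathcal C$. A *correction algorithm* (CA) is a sequence of functions

$$L_j:\mathcal X^j\times\Omega'\to\{0,1\}^{\mathcal X},\qquad j=0,1,\ldots,$$

where $\Omega'$ supplies private randomness. Having received $x_1,\ldots,x_j$, it submits $h_j=L_j(x_1,\ldots,x_j,\omega')$. If $h_j$ fits $\mathcal S$, the run stops. Otherwise the *answer* $x_{j+1}$ is drawn uniformly from the misclassified entries of $\mathcal S$, and one correction is counted.

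The algorithm may depend on $\mathcal C$ and on a bound $n$ on the size of $\mathcal S$. Its hypotheses need not belong to $\mathcal C$. Define

$$K(\mathcal C,n)=\inf_{\text{CA}}\ \sup_{|\mathcal S|\le n}\mathbf E[\text{number of corrections}].$$

## 3. Notation and terminology

- $[m]=\{1,\ldots,m\}$. Logarithms are to base 2, and constants implied by $O$ and $\Omega$ are universal.
- $h\oplus G$ is the classifier that differs from $h$ exactly on the set $G$.
- The *trace* of a set or classifier on $A$ is its restriction to $A$. The VC dimension of a class is the largest size of a set $A$ on which it has $2^{|A|}$ traces.
- For $s=2^k$ and $i\le k$, the *dyadic intervals* of length $2^i$ are the consecutive blocks of that length which partition $[s]$.
- A CA can be run in *stream form*. Entries of $\mathcal S$ are drawn independently and uniformly, and each hypothesis is answered by the next draw that it misclassifies. The answers have the same distribution as before. CAs are therefore the conservative online algorithms, and corrections are their mistakes.

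## 4. An algorithm for linear classifiers

### 4.1. Threshold programs

A *threshold program* is a fixed sequence of units. Unit $i$ has weights $w_i\in\mathbb R^{d_i}$ and outputs $1$ if $w_i\cdot\phi_i>0$ and $0$ otherwise. Here $\phi_i$ is a fixed function of $x$ and of the earlier outputs. The label is a fixed function of $x$ and all the outputs.

Varying the weights gives a class with $W=\sum_i d_i$ weights. A single unit gives the linear classifiers. Threshold networks and decision trees of a given shape with linear splits are further examples.

### 4.2. Describing part of the error set

The algorithm samples the errors of its hypothesis and forms a short list of sets. One of these contains the whole sample and contains nothing but errors.

**Lemma 1.** *Consider lists of $2d$ entries, each blank or a non-strict affine inequality on $\mathbb R^d$. A set $\Delta\subset\mathbb R^d$ can be assigned to each list so that the following holds. If $w$ solves a finite system of such inequalities, then for some list drawn from the system, $\Delta$ contains $w$ and consists of solutions.*

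**Proof:** Use induction on $d$, the case $d=0$ being trivial. Write $y=(y',y_d)$. Each inequality has one of the forms

$$y_d\ge g(y'),\qquad y_d\le g(y'),\qquad g(y')\ge0,$$

with $g$ affine. The first entry is a lower bound $g^-$ that is largest at $w'$. The second is an upper bound $g^+$ that is smallest at $w'$. An entry is blank if there is no bound of its kind.

Replace the three forms by $g^--g\ge0$, $g-g^+\ge0$ and $g\ge0$, respectively. The new inequalities hold at $w'$, and each is computed from its original and the first two entries. Induction gives a list of $2d-2$ of them, with a set $\Delta'$. Use their originals as the remaining entries, and put

$$\Delta=\{y:\ y'\in\Delta',\ g^-(y')\le y_d\le g^+(y')\},$$

omitting blank bounds. This set is determined by the list, contains $w$, and satisfies the system. A list that cannot be decoded in this way is assigned the empty set. □

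For a given $m$, a *description* consists of $2d_i$ entries for each unit $i$. Each entry is blank or an element of $[m]\times\{0,1\}$. There are $D=(2m+1)^{2W}$ descriptions.

**Lemma 2.** *Given $h$ and $x_1,\ldots,x_m$, each description defines a set $G\subset\mathcal X$, which depends only on $h$ and on the at most $2W$ points whose indices it mentions. If $c\in\mathcal C$ differs from $h$ at every $x_j$, then some description satisfies*

$$\{x_1,\ldots,x_m\}\subset G\subset\{x:h(x)\ne c(x)\}.$$

**Proof:** Decode the units in order. Suppose that sets of weights $\Delta_1,\ldots,\Delta_{i-1}$ have been found. For an entry $(j,b)$ of unit $i$, compute $\phi_i$ at $x_j$ from the outputs common to all weights in these sets. Read the entry as $y\cdot\phi_i\ge1$ if $b=1$, and as $y\cdot\phi_i\le0$ if $b=0$. Lemma 1 then gives $\Delta_i$.

Let $G$ be the set of points at which all classifiers with weights in $\prod_i\Delta_i$ differ from $h$. If some $\Delta_i$ is empty, or a required output is not unique, put $G=\emptyset$.

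Scale the weights of $c$ so that $w_i\cdot\phi_i\ge1$ whenever unit $i$ outputs $1$ on one of the $m$ points. Apply Lemma 1 to the $m$ inequalities of each unit in turn. Each $\Delta_i$ contains $w_i$ and fixes the output of unit $i$ on all $m$ points. Both inclusions follow. □

### 4.3. Computational procedure

Let $m>2W$ be the least integer with $De^{-(m-2W)/16}\le1/8$, and let $r=2\lceil\log D\rceil$. Both $m$ and $r$ are $O(W\log 2W)$.

- *Initialization*
  Set $h\leftarrow0$. Perform $\lceil\log(n/W)\rceil$ rounds of the next three steps.
- *Sampling*
  Submit $h$ a total of $m$ times, receiving $x_1,\ldots,x_m$. List the descriptions whose sets contain all these points.
- *Elimination*
  Repeat the following $r$ times. Let $G$ consist of the points that lie in the sets of more than half of the listed descriptions, and submit $h\oplus G$. If the answer lies in $G$, remove every description whose set contains it. Otherwise *mark* this submission.
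- *Update*
  Replace $h$ by a uniformly chosen marked submission of this round.
- *Completion*
  After the last round, repeatedly submit $h$ and reverse its value at the point received.

## 5. A class that needs many corrections

The hard training sets have a few positive points and very many negative ones. To improve on the constant prediction $0$, an algorithm must accept positives that it has not seen. However, whichever positives it has seen, some negatives look just like the unseen ones. These negatives come in $s$ levels of rapidly decreasing size, and a correction is likely to expose only one more level.

The difficulty is to keep the VC dimension far below $s$. For this purpose, suitable triples of negatives will disclose all the negatives that precede them, through public random tables.

Throughout, $k$ is a sufficiently large integer, and

$$s=2^k,\quad p_i=(s+1)^{k+1-i},\quad p=p_0,\quad \ell=p^2,\quad R=p^4,\quad M=2p^5,\quad K_0=s\ell.$$

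### 5.1. Slots

Let $U$ be a finite set, and let $\mathcal E$ be a set of $\rho$-tuples of distinct elements of $U$, where $\rho\in\{2,3\}$. Each $e\in\mathcal E$ has a value $\sigma_e$ in a finite alphabet $\Sigma$. Let $V$ be a large finite set.

A *slot* consists of a uniformly random injection $\xi:U\to V$, whose values are called *coordinates*, and a *table* $H:V^\rho\to\Sigma$. The table is uniformly random subject to

$$H(\xi(e))=\sigma_e,\qquad e\in\mathcal E.$$

Suppose that some elements of $U$ are declared *hidden* and the others *visible*. The *reduced* slot imposes only the constraints of the set $\mathcal E'$ of tuples with at most one hidden member. Let $Y_0$ consist of $H$ and the visible coordinates.

**Lemma 3.** *For any functions $f,f_u$ with values in $[0,1]$, reducing the slot changes*

$$\mathbf E\Big[f(Y_0)\prod_{u\text{ hidden}}f_u(Y_0,\xi(u))\Big]$$

*by at most $B|V|^{-1/4}$, where $B$ depends only on $|U|$ and $|\Sigma|$.*

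**Proof:** The letter $B$ denotes various constants of this kind. Put $\chi_e=|\Sigma|\mathbf 1[H(\xi(e))=\sigma_e]-1$. Relative to a slot with no constraints, the two distributions have densities $\prod_{\mathcal E}(1+\chi_e)$ and $\prod_{\mathcal E'}(1+\chi_e)$. The change is therefore a sum, over nonempty $F\subset\mathcal E\setminus\mathcal E'$, of unconstrained expectations

$$\mathbf E\Big[\prod_{e\in F}\chi_e\prod_{e\in\mathcal E'}(1+\chi_e)\ f\prod_u f_u\Big].$$

At a cost of $B/|V|$, the coordinates may be taken to be independent and uniform.

Choose hidden elements $u,u'$ lying in a common tuple of $F$. Fix $H$ and all coordinates except $y=\xi(u)$ and $z=\xi(u')$. Let $A(y,z)$ be the product of the $\chi_e$ over the tuples of $F$ containing both elements. Every other factor is bounded and depends on at most one of $y,z$. Two applications of the Cauchy–Schwarz inequality, followed by Jensen's inequality, bound the fourth power of the term by

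$$B\,\mathbf E[A(y,z)A(y',z)A(y,z')A(y',z')],$$

where $y',z'$ are independent copies of $y,z$.

When all coordinates are distinct, the factors $\chi_e$ here involve distinct entries of $H$, so their product has mean zero. Coincidences have probability at most $B/|V|$. The displayed quantity is thus at most $B/|V|$. □

### 5.2. Gadgets

A *gadget* assigns random points to *names*. The positive names are the elements of $[M]$. The negative names are the tuples

$$a=(t,P_1,\ldots,P_k,q),\qquad t\in[s],\quad P_i\subset[M],\quad |P_i|\le p_i,\quad q\in[MR^{s-t}].$$

The number $t$ is the *level* of $a$. A positive name has level $\infty$ and $P_i=\emptyset$. The number $n_0$ of names satisfies $\log n_0=O(p\log p)$.

The gadget is built in layers $i=0,\ldots,k$. Layer $i$ produces a finite space $X_i$ and an injection $x_i$ of the names into $X_i$. It also produces a set $N_{i,J}\subset X_i$ for each dyadic interval $J$ of length $2^i$.

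- *Templates.* In layer $0$ the templates are the names, and $u_0(a)=a$. In layer $i\ge1$ they are all $(t,x,Q)$ with $t\in[s]$, $x\in X_{i-1}$, $Q\subset X_{i-1}$ and $|Q|\le p_i$, together with all $(\infty,x,\emptyset)$. Call $t$ the level, $x$ the *base* and $Q$ the *support*. The template of a name $a$ is
  $$u_i(a)=(t,\ x_{i-1}(a),\ x_{i-1}(P_i)).$$
  A template is *finite* if its level is. Fix a linear order of the templates in which levels do not decrease.

- *Linked triples.* Let $u<u'<u''$, with $u$ and $u'$ finite. In layer $0$ this triple is *linked* if its levels are equal. In later layers it is linked if the base of $u''$ lies in neither the support of $u$ nor that of $u'$.

- *Slots.* The layer has a sequence of slots on the set of templates. The first gives each linked triple $(u,u',u'')$ the value $u$. Then comes one slot for each finite template, in order. The *signature* of a finite template is the list of its coordinates in all slots up to its own.

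  The slot of $u$ constrains the linked triples that start with $u$, and gives them a common value. This value lists the signatures of all templates before $u$. For $i\ge1$ it also lists the sets $N_{i-1,J}$ for all $J$ that end before the level of $u$.

- *Points.* The space $X_i$ is the product of $X_{i-1}$ and the sets $V$ of the layer's slots. The point $x_i(a)$ consists of $x_{i-1}(a)$ and all the coordinates of $u_i(a)$. The *cell* of a finite template is the set of points of $X_i$ that begin with its base and its signature. In layer $0$ the factor $X_{i-1}$ and the base are omitted.

- *Active templates.* In layer $0$ every finite template is *active*. In layer $i\ge1$, let $I$ be the dyadic interval of length $2^{i-1}$ containing $t$. Then $(t,x,Q)$ is active if
  $$x\in N_{i-1,I}\qquad\text{and}\qquad Q\cap N_{i-1,I}=\emptyset.$$
  The set $N_{i,J}$ is the union of the cells of the active templates with level in $J$.

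Distinct templates have distinct first coordinates, so their cells are disjoint. Two further properties will be used.

**(G1)** $x_i(a)\in N_{i,J}$ if and only if the level of $a$ is in $J$. Indeed, the point of a positive name lies in no cell. The point of a negative name lies in the cell of $u_i(a)$, which is active by induction on $i$.

**(G2)** Any three active templates whose levels lie in one dyadic interval $I$ of length $2^{i-1}$ are linked. Their bases lie in $N_{i-1,I}$, and their supports avoid that set. In layer $0$ the same holds, by definition, for three templates of one finite level.

### 5.3. The training set and its classifier

Take a complete $R$-ary tree with depths $1,\ldots,\ell$, and a uniformly random path $v_1,\ldots,v_\ell$ from the root. Place an independent gadget at every node $v$. Write $x^v$ for its map $x_k$, and $N^v$ for its set $N_{k,[s]}$.

Add $\ell$ *tree slots* on the set of nodes. Slot $j$ constrains the pairs $(v_j,v)$ with $v$ a proper descendant of $v_j$. Their common value lists, for every $j'<j$, the node $v_{j'}$, its first $j'$ coordinates, and $N^{v_{j'}}$. Let $\eta(v)$ be the vector of all $\ell$ coordinates of $v$.

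The feature space $\mathcal X_0$ consists of all $(v,\eta,x)$, where $v$ is a node, $\eta$ is any vector of coordinate values, and $x\in X_k$. The classifier $c$ gives such a point the label $1$ exactly when, for some $j$,

$$v=v_j,\qquad \eta\text{ agrees with }\eta(v_j)\text{ in the first }j\text{ places},\qquad x\notin N^{v_j}. \tag{1}$$

For each node $v$ of depth $j$, the training set $\mathcal S$ contains $R^{\ell-j}$ copies of $(v,\eta(v),x^v(a))$ for every negative name $a$. If $v$ is on the path, the positive names are included in the same way. By (G1), $c$ labels positive names $1$ and negative names $0$. The size $n_1$ of $\mathcal S$ is not random, and

$$n_1\le\ell R^{\ell-1}n_0,\qquad \log n_1=O(\ell\log p)=O(\ell k^2). \tag{2}$$

### 5.4. The sizes of the slots

A *test* of a random object $Y$ and at most $n_1$ points $z_a$ is a random variable

$$\psi\big(Y,(g(Y,z_a))_a\big)\in[0,1],$$

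where $g$ takes values in $\{0,1\}^{K_0}$. In applications, $Y$ contains what an algorithm has seen and $g$ lists the predictions of its hypotheses.

Splitting according to the values of $g$ writes a test as a sum of at most $2^{K_0n_1}$ products. Suppose that $Y$ is a function of the variable $Y_0$ of a slot, and that each point is a function of $Y_0$ and at most one hidden coordinate. By Lemma 3, reducing the slot then changes the expectation of the test by at most $2^{K_0n_1}B|V|^{-1/4}$.

Put

$$\gamma=\frac1{R\,n_0(n_1+1)^{K_0}}.$$

Choose the sets $V$ in the order of construction, using the same sets for all gadgets. Make them so large that these bounds sum to at most $\gamma/(k+1)$ over each layer of a gadget, and to at most $\gamma$ over the tree slots. There is no circularity. The ground set and alphabet of a slot depend only on earlier choices, the number of slots in a layer is known when it begins, and $n_0,n_1$ depend on none of the sets $V$.

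## 6. Proofs of the upper and lower bounds

### 6.1. The number of corrections for linear classifiers

**Theorem 1.** *If $\mathcal C$ is the class of a threshold program with $W$ weights and $n\ge W$, then*

$$K(\mathcal C,n)=O\big(W\log(2W)\log(2n/W)\big).$$

*For linear classifiers in $\mathbb R^d$, with $n\ge d\ge2$, also $K(\mathcal C,n)=\Omega(d\log(2n/d))$.*

**Proof:** Consider a round of the procedure that starts with $e>0$ errors, and let $\mu$ be the uniform distribution on them.

An answer in $G$ is a point at which $h$ is correct. Such an answer removes more than half of the list, but never the description supplied by Lemma 2. There are at most $\log D$ such answers, so a completed round has at least $r/2$ marked submissions.

Fix a description and condition on the points it mentions. If its set has $\mu$-measure below $15/16$, it contains the other sample points with probability at most $e^{-(m-2W)/16}$. Hence, with probability at least $7/8$, all listed sets have measure at least $15/16$.

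Let $G_j$ be the $j$-th majority set of the round. A point outside $G_j$ is missed by at least half of the listed sets, so on this event $\mu(\mathcal X\setminus G_j)\le1/8$. If $h\oplus G_j$ has $e_j>0$ errors, exactly $e\,\mu(\mathcal X\setminus G_j)$ of them lie outside $G_j$. It is therefore marked with probability $e\,\mu(\mathcal X\setminus G_j)/e_j$, and

$$\mathbf E\big[e_j\,\mathbf 1[\text{submission }j\text{ is marked}]\big]\le e\,(1/8+1/8).$$

Count a run that has stopped as having no errors. The expected number of errors after the round is then at most $(2/r)\cdot r\cdot e/4=e/2$. After all rounds it is at most $W$, and the last step spends one correction on each remaining error. The expected total is at most $(m+r)\lceil\log(n/W)\rceil+W$.

For the lower bound, use $b=\lfloor d/2\rfloor$ disjoint pairs of coordinates. On each pair let the weights be $(1,-\theta)$, with independent $\theta$ uniform on $[0,1]$. Put $q=\lfloor\log(n/b)\rfloor$, and let $\alpha_1,\ldots,\alpha_q$ be the first midpoints of a bisection search for $\theta$. Include $2^{q-j}$ copies of the point that equals $(\alpha_j,1)$ on this pair and $0$ elsewhere.

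In stream form, point $j$ appears before all later points of its pair with probability at least $1/2$. Its label is then a fair coin, given its position and the past. The expected number of mistakes is at least $bq/4$. □

The analysis of a round applies to any distribution for which the sets involved are measurable. It gives expected error at most $\epsilon$ after $O(W\log(2W)\log(2/\epsilon))$ corrections.

### 6.2. The number of traces of the hard class

Fix a possible value of all the tables in Section 5. Let $\mathcal C_0$ be the set of classifiers (1) that arise from outcomes with these tables.

**Lemma 4.** *On $m$ points, $\mathcal C_0$ has at most $(2m)^{O(k)}2^{O(k^4)}$ traces.*

**Proof:** Consider one gadget. Let $\Pi_i(m)$ be the largest number of possible traces of $N_{i,J}$ on $A$, over all $J$ and all $A\subset X_i$ with $|A|\le m$.

A cell is defined by fixing an initial segment of a point. Any two cells, even from different outcomes, are therefore nested or disjoint. So cells have at most $2m$ traces on $A$, counting the empty one.

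Let $i\ge1$, and let $I$ be a half of $J$. Among the active templates with level in $I$ whose cells meet $A$, take the last three. Their *record* is the list of the traces of their cells, padded with empty sets if there are fewer than three. The two halves have at most $(2m)^6$ pairs of records.

If the record of $I$ is padded, it gives the whole contribution of $I$ to the trace. Otherwise its templates $u<u'<u''$ are linked, by (G2). Take one point from each recorded set. The first table, applied to their first coordinates, gives $u$. The slot of $u$ belongs to all three signatures, so its table can also be applied. It gives the cells of all templates before $u$, and the sets $N_{i-1,I'}$ for all $I'$ before $I$.

The contribution of an earlier half is now known completely. For $I$ itself, at most $m$ of the known cells meet $A$. Which of them are active is decided by the trace of $N_{i-1,I}$ on their bases and supports, a known set of at most $m(p_i+1)$ points.

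Apply this to the later half if its record is not padded, and to the earlier half otherwise. In either case at most one trace from layer $i-1$ is needed. Thus

$$\Pi_i(m)\le(2m)^6\,\Pi_{i-1}\big(m(p_i+1)\big).$$

In layer $0$ one record determines the trace, so $\Pi_0(m)\le(2m)^3$. Since $\prod_{i=1}^k(p_i+1)=2^{O(k^3)}$, it follows that $\Pi_k(m)\le(2m)^{O(k)}2^{O(k^4)}$.

For the classifier (1), take the two deepest nodes at which some of the $m$ points has label $1$. For each, record the set of points satisfying the first two conditions of (1), and the trace of $N^v$ on their last components. There are at most $(2m\,\Pi_k(m))^2$ possibilities. If there are fewer than two such nodes, this determines the trace. If they are $v_j$ and a descendant, tree table $j$ applied to one point from each determines all labels at depths less than $j$. □

### 6.3. Symmetry within a gadget

Fix $t\in\{0,\ldots,s-1\}$ and sets $[M]\supset E_0\supset\cdots\supset E_k$. Informally, $E_i$ contains the positives whose points in layer $i$ have been disclosed.

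A negative name is *admissible* if $P_i\subset E_{i-1}$ for all $i\in[k]$. The *open* names are the positives in $E_k$ and the admissible negatives of level at most $t$. The *closed* names are the positives outside $E_0$ and the admissible negatives of level above $t$. The *type* of a closed negative is $(E_1\setminus P_1,\ldots,E_k\setminus P_k)$. The type of a closed positive is $(\emptyset,\ldots,\emptyset)$.

**Lemma 5.** *Let $Y$ consist of the tables of a gadget and the points $x_k(a)$ of its open names. The expectation of a test of $Y$ and the closed points changes by at most $2\gamma$ when the closed points are permuted within types.*

**Proof:** In layer $i$, declare visible the templates of level at most $t$ and the templates $u_i(z)$ with $z\in E_i$. All others are hidden.

*Reduction.* If the first member of a linked triple is hidden, so is the second. A triple kept in a reduced slot therefore starts with a template of level at most $t$. Its value is determined by the signatures of templates of level at most $t$, in this and earlier layers. The set of visible templates is also determined by visible coordinates of earlier layers, because the $E_i$ decrease. Hence a reduced slot depends on earlier slots only through visible coordinates.

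Reduce the slots one at a time, from last to first. When treating a slot of layer $i$, condition on all earlier slots and on the independent randomness used to generate the later ones. For an admissible name, the support in any layer $i'$ is determined by visible coordinates, since $P_{i'}\subset E_{i'-1}$. Open names have visible templates in every layer.

Consequently $Y$ is a function of this slot's $Y_0$. The point of a closed name $a$ is a function of $Y_0$ and the single hidden coordinate $\xi(u_i(a))$. By Section 5.4, reducing all slots changes the expectation of any test by at most $\gamma$.

*Symmetry.* It remains to show that in the reduced gadget, exchanging the points of two closed names $a,b$ of the same type preserves the joint distribution of $Y$ and the closed points.

In layer $0$, exchange the coordinates of $a$ and $b$. Neither occurs in a kept triple, so the distribution is preserved.

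In layer $i\ge1$, write their templates as $(t_a,x_a,Q_a)$ and $(t_b,x_b,Q_b)$. The exchanges in earlier layers have interchanged $x_a$ and $x_b$, and have left $Q_a$, $Q_b$ and all visible coordinates unchanged. For each $x\in\{x_a,x_b\}$, exchange all coordinates of the hidden templates

$$(t_a,x,Q_a)\qquad\text{and}\qquad(t_b,x,Q_b).$$

A hidden template can occur in a kept triple in two ways. It can be last, after two visible finite templates, and then the condition for being linked involves only its base. It can be in the middle, followed by $u_i(z)$ for some $z\in E_i$. For the templates above, the available $z$ are those in the $i$-th component of the type, subject to a condition on the first member alone. A template of level $\infty$ cannot be in the middle, in agreement with the empty type of a positive.

The exchanged templates thus occur in the same kept triples. Values depend only on the first member of a triple, so the exchange preserves the distribution while leaving the tables fixed. It interchanges $x_i(a)$ and $x_i(b)$. It fixes the points of all other open or closed names, since their bases are different. This completes the induction on $i$. □

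### 6.4. The number of corrections for the hard class

For later use, let an algorithm attach a weight $\lambda\ge0$ to each hypothesis. If the hypothesis has $e>0$ errors, each is returned with probability $1/(\lambda+e)$. With the remaining probability the answer is a symbol $\perp$.

**Lemma 6.** *Run any such algorithm on the training set of Section 5, and give it all the tables. With probability at least $1/2$, each of its first $K_0$ hypotheses makes an error.*

**Proof:** The algorithm may be assumed deterministic. Write a step as $\tau=(j-1)s+t$, with $j\in[\ell]$ and $t\in[s]$. Call it *irregular* if one of the following occurs:

- (a) The hypothesis misclassifies fewer than $M/8$ names at $v_j$.
- (b) The answer is a negative at $v_j$ of level above $t$.
- (c) $j<\ell$, and the answer lies at $v_{j+1}$ or at one of its descendants.

It suffices to show that each $\tau$ is the first irregular step with probability at most $24/R$, because $24K_0/R\le1/2$.

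Identify an answer with its node and name, or with $\perp$. For a given path there are at most $(n_1+1)^{K_0}$ regular histories of length $\tau-1$. Such a history has no point at or below $v_{j+1}$. At $v_j$ it has fewer than $s$ points, all positive or of level at most $t-1$.

Given the construction, the probability of a history followed by a specified answer is a test. Its $Y$ consists of the tables and the points of the history, and the other points enter only through the predictions. The same holds for a history followed by an irregular step.

Fix the path, hide the nodes at and below $v_{j+1}$, and reduce the tree slots $\ell,\ldots,j+1$ in that order. This removes all their constraints. Summed over histories, it changes the probability in question by at most $1/R$. From now on use this reduced distribution, with labels given by names. The tree slots now depend only on $v_1,\ldots,v_j$ and on the gadgets at $v_1,\ldots,v_{j-1}$. In particular, Lemma 5 applies to the gadget at $v_j$ conditionally on everything else.

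*Case (a).* Fix a regular history. Let $E_k$ be its set of positives at $v_j$. For $i=k,\ldots,1$, let $E_{i-1}$ be the union of $E_i$ and the sets $P_i$ of its negatives at $v_j$. Since $p_i+sp_i=p_{i-1}$, induction gives $|E_i|\le p_i$.

Apply Lemma 5 with these sets and with $t-1$ in place of $t$. The names of the history at $v_j$ are open. Take $M/2$ positives outside $E_0$, and the $M/2$ negatives $(s,E_1,\ldots,E_k,q)$ with $q\le M/2$. These $M$ names are closed and have the same type.

Averaging over their permutations makes their labels a uniformly random balanced vector, independent of the predictions. The hypothesis determined by the history therefore misclassifies fewer than $M/8$ of them with probability at most

$$\binom M{M/2}^{-1}\sum_{q<M/8}\binom Mq+2\gamma\ \le\ 2^{-M/3}+2\gamma.$$

By (2), the logarithm of the number of histories is $O(sp^4\log p)=o(M)$. The sum over histories is thus at most $3/R$.

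*Case (b).* Apply Lemma 5 with $t-1$ and with every $E_i=[M]$. Every name is now open or closed, and the closed names are the negatives of level at least $t$. For closed names $a,b$ of one type, the probabilities of a given regular history followed by $a$, and followed by $b$, differ by at most $2\gamma$. Within each type, at most a fraction $1/R$ of the names have level above $t$. The total probability is at most

$$1/R+2\gamma n_0(n_1+1)^{K_0}=3/R.$$

*Case (c).* The training set has at most $2MR^{\ell-j-1}$ positive entries below $v_j$. Unless (a) occurs, the hypothesis has at least $MR^{\ell-j}/8$ errors. One of these positives is then returned with probability at most $16/R$.

For negative answers, delete these positives from the training set. This cannot lower the probability of a sequence of answers that avoids them. Given $v_1,\ldots,v_j$, the modified run is independent of $v_{j+1}$. Its $\tau$-th answer lies at or below $v_{j+1}$ with probability at most $1/R$.

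The contributions sum to $(1+3+3+16+1)/R=24/R$. □

**Theorem 2.** *There is a constant $\kappa>0$ such that, for every sufficiently large $d$, some class $\mathcal C$ of VC dimension at most $d$ on a countable space satisfies*

$$K(\mathcal C,n)\ \ge\ 2^{\kappa d^{1/4}}\log n$$

*for all sufficiently large $n$. Moreover, for such $n$, every conservative algorithm makes at least this many expected mistakes on the first $n$ IID points of some distribution labeled by a member of $\mathcal C$.*

**Proof:** There is a value of the tables conditionally on which the conclusion of Lemma 6 holds for every algorithm. Otherwise, choosing a violating algorithm for each of the finitely many values would contradict the lemma. Fix such a value. It gives a finite class $\mathcal C_0$ and a distribution of pairs $(c,\mathcal S)$.

Let $\mathcal X=\bigcup_{j\ge1}\mathcal C_0^{\,j-1}\times\mathcal X_0$. A finite sequence $c_1,\ldots,c_q\in\mathcal C_0$ defines a classifier that labels $(c_1,\ldots,c_{j-1},x)$ by $c_j(x)$ for $j\le q$, and labels all other points $0$. Let $\mathcal C$ consist of these classifiers.

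A nonzero trace of $\mathcal C$ is determined by a positive point with longest prefix and by one trace of $\mathcal C_0$. By Lemma 4, a shattered set of size $m$ satisfies $2^m\le(2m)^{O(k)}2^{O(k^4)}$. The VC dimension is therefore $O(k^4)$.

Put $\Lambda=1000\,n_1K_0$. For $n\ge\Lambda$, let $q=\lfloor\log n/\log\Lambda\rfloor$, and draw independent pairs $(c_j,\mathcal S_j)$ for $j\in[q]$. *Part $j$* of the training set consists of $\Lambda^{q-j}$ copies of $\mathcal S_j$, with the prefix $(c_1,\ldots,c_{j-1})$ attached. The total size is at most $\Lambda^q\le n$. Part $j$ makes up at least a fraction $\Lambda^{1-j}/2$ of the training set, and all later parts together at most $\Lambda^{-j}$.

Run a CA in stream form, and put $T_j=\lfloor\Lambda^j/10\rfloor$. With probability at least $4/5$, the first $T_{j-1}$ draws come from parts before $j$ and the first $T_j$ come from parts up to $j$. Condition on this event, on the earlier parts, and on the first $T_{j-1}$ draws. The pair $(c_j,\mathcal S_j)$ keeps its distribution. The draws in the window $(T_{j-1},T_j]$ are IID from parts $1,\ldots,j$. For the analysis, extend this IID sequence indefinitely.

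On this sequence the CA behaves as an algorithm of Lemma 6 running on $\mathcal S_j$. The weight $\lambda$ is its number of errors on the earlier parts divided by $\Lambda^{q-j}$. On receiving $\perp$, the simulating algorithm draws one of those errors itself. So, with probability at least $1/2$, the first $K_0$ hypotheses all err on part $j$.

A hypothesis that errs on part $j$ waits at most $2n_1\Lambda^{j-1}$ draws for its answer, in expectation. The total wait of such hypotheses among the first $K_0$ has expectation at most $\Lambda^j/500$. The window has length at least $\Lambda^j/20$, which this wait exceeds with probability at most $1/25$. The window therefore contains at least $K_0$ mistakes with probability at least

$$\frac45\Big(\frac12-\frac1{25}\Big)>\frac13.$$

Sum over the $q$ windows. By (2), $\log\Lambda=O(\ell k^2)$, so the expected number of mistakes in the first $n$ draws is at least

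$$\frac{qK_0}3=\Omega\Big(\frac{2^k}{k^2}\log n\Big).$$

Some fixed training set attains this average. Finally, take the largest $k$ for which the bound $O(k^4)$ on the VC dimension is at most $d$. Then $k=\Omega(d^{1/4})$, and both claims follow. □

## 7. Conclusion

An algorithm that sees only randomly chosen training errors can fit $n$ linearly separable points in $\mathbb R^d$ with nearly $d\log(2n/d)$ corrections, whatever the margin. This is a consequence of the geometry of linear classifiers. For other classes of the same VC dimension, the coefficient of $\log n$ can be exponential in a power of $d$, although an algorithm that also sees the correctly classified points makes only $O(d\log n)$ mistakes on $n$ draws.

The two bounds of Theorem 1 differ by a factor $\log d$, and the exponent $1/4$ in Theorem 2 is not claimed to be optimal. The procedure of Section 4 economizes on corrections only: as stated, it takes exponential time and submits hypotheses that are not linear.
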